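\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand\R{\mathbb{R}}
\newcommand\Ex{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\one{\mathbf{1}}
\newcommand\M{\mathcal{M}}
\newcommand\Lann{\Pi_{\geqslant 0}}
\newcommand\Lagre{\Pi_{\mathcal G}}
\newcommand\Clo{\overline{\Pi}_{\mathcal G}}
\newcommand\load{\mathsf{load}}
\newcommand\pay{\mathsf{pay}}
\newcommand\rest{\mathsf{rest}}
\newcommand\idle{\mathrm{idle}}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Greedy Stochastic Matching on Simple Graphs:\\ Universality and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

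\begin{document}
\maketitle

\begin{abstract}
In a stochastic matching problem, items of finitely many classes arrive as Poisson processes and leave in pairs along the edges of a simple graph. The matching-rate vectors that stable policies can approach form a polytope. A policy is greedy if it never lets two compatible items wait together. Comte, Mathieu, Varma, and Bu\v{s}i\'c showed that stable greedy policies achieve a convex subset of the polytope, and described it on three examples. We show that this subset has no effective description in general.

First, every effectively closed convex subset of a cube is, up to a rational affine bijection, the set of points of a face of some such polytope that stable greedy policies can approach. Second, we exhibit one graph and one reward vector with entries in $\{0,1\}$ for which no algorithm can decide, from rational arrival rates, whether stable greedy policies have arbitrarily small regret. This holds even when the problem is promised to be stabilizable with a unique and non-degenerate optimal vertex. In contrast, every vertex can be approached by policies that are greedy outside a finite set of states: we prove the $k$-filtering conjecture of the same authors.
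\end{abstract}

\section{Introduction.}

Stochastic matching models describe platforms, such as kidney exchange programs and online marketplaces, whose users arrive over time and leave in compatible pairs. A matching problem consists of a simple graph $G=(V,E)$ on the item classes and a vector $\lambda$ of arrival rates. A policy chooses the matches. If it keeps the queues stable, each edge $e$ is used at some long-run rate $\mu_e$, and the vector $\mu$ lies in the polytope
\[
\Lann=\{\mu\in\R^E: A\mu=\lambda,\ \mu\ge0\},
\]
where $A$ is the incidence matrix of $G$. Comte, Mathieu, Varma, and Bu\v{s}i\'c~\cite{CMVB} proved that, in a stabilizable problem, stable policies approach every point of this polytope. Finding the best long-run reward is therefore a linear program.

\subsection{Motivation.}

The policies that solve this linear program refuse some feasible matches. A platform may be unable to do so, for instance because it cannot ask two compatible patients to keep waiting. It must then use a \emph{greedy} policy, which only chooses among the partners available to an incoming item. Greedy policies are also those for which the model was first defined~\cite{MM16}. This leads to a basic question: \emph{which matching rates remain within reach, and when does greediness cost nothing?}

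Let $\Lagre$ be the set of rate vectors of stable greedy policies, and $\Clo$ its closure. By~\cite{CMVB}, $\Lagre$ is convex and avoids the boundary of $\Lann$, so optimization concerns the boundary points that belong to $\Clo$. The examples of~\cite{CMVB} behave very differently. The set $\Lagre$ is a single point on complete graphs, a proper subinterval on the diamond, and the whole interior of $\Lann$ in a six-class problem called the Fish. One would like a criterion that separates these behaviors, similar to the linear criterion for stabilizability.

\subsection{Contributions.}

First, we prove a universality theorem (Theorem~\ref{thm:univ}). Let $K\subseteq[0,1]^d$ be a convex set obtained from the cube by removing a computably enumerable family of open boxes. We build a problem whose polytope has a face that is an affine copy of the cube, and on which $\Clo$ is exactly the copy of $K$. Thus a face of $\Clo$ can be a disk, or a segment with a non-computable endpoint.

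Second, we prove that it is undecidable whether greedy policies can approach a vertex of $\Lann$ (Theorem~\ref{thm:undec}). The graph and the support of the vertex are fixed, and only the arrival rates vary. The vertex is bijective, that is, non-degenerate. Without the greedy constraint this is the easiest case, since match-the-longest restricted to the support achieves the vertex exactly.

Third, we show that the difficulty disappears if matches may be refused in finitely many states. The $k$-filtering policy, which is greedy whenever some queue holds $k$ items or more, approaches any vertex with error $O(1/k)$ (Proposition~\ref{prop:kfilter}). Its convergence was conjectured in~\cite{CMVB}.

The first two results come from one construction. We cannot program the policy, since the statements concern all greedy policies. We cannot store a number exactly either, since every queue is fed by a Poisson process. Instead, we design a problem in which a greedy policy can avoid certain edges only by simulating a given program, over and over, on queues that halve at each step of the computation.

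\subsection{State of the art.}

\paragraph*{Greedy matching.}
On simple graphs, match-the-longest~\cite{MM16} and first-come-first-matched~\cite{MBM21} are stable whenever some policy is, while some priority policies are not~\cite{MM16,MP17}. The closest work to ours is~\cite{CMVB}, discussed above. Kerimov, Ashlagi, and Gurvich~\cite{KAG} prove that greedy rules are optimal at a non-degenerate vertex once the edges outside its support have been deleted. Our question is what happens when these edges cannot be deleted. On hypergraphs, greedy policies were studied in~\cite{RM21}. Stabilizability by general policies is characterized in~\cite{M26,NB26}, and~\cite{M26} gives a stabilizable hypergraph problem that no greedy policy stabilizes.

\paragraph*{Computational complexity.}
Gamarnik~\cite{G02} proved that stability of constrained random walks is undecidable. Gamarnik and Katz~\cite{GK09} did the same for priority queueing networks with deterministic arrival and service times. In both cases the transition rule is part of the input. Reachability is undecidable for continuous counter systems with zero tests~\cite{BH17}, which resemble the intermediate model of Section~\ref{sec:modes}. Reward maximization in matching with abandonment is NP-hard~\cite{YV26}. We know of no earlier undecidability or universality result for stochastic matching on simple graphs.

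\paragraph*{Borrowed tools.}
We encode stacks by points of a Cantor set, as in~\cite{SS95}. We also use a triangle to divert the only neighbor of a class, so that the queue of this class grows. This mechanism underlies the unstable priority policy of~\cite{MM16} and the Fish of~\cite{CMVB}.

\subsection{Outline.}

\textbf{Section~\ref{sec:model}} recalls the model and analyzes $k$-filtering. \textbf{Section~\ref{sec:results}} states the main theorems and reduces them to a simulation result. \textbf{Section~\ref{sec:construction}} builds the matching problem, and \textbf{Section~\ref{sec:rates}} determines which points of its distinguished face are approachable. \textbf{Section~\ref{sec:extensions}} discusses the scope of the results. The proofs of three lemmas are given in the appendices.

\section{Stochastic dynamic matching.}\label{sec:model}

\subsection{Policies and matching rates.}

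Class-$i$ items arrive according to independent Poisson processes of rates $\lambda_i>0$, and $\Lambda=\sum_i\lambda_i$. We observe the system at arrivals and count each arrival as $1/\Lambda$ units of time. An incoming item is either matched with a waiting item of an adjacent class or added to its queue. A class \emph{waits} if its queue is non-empty. The system starts empty.

As in~\cite{CMVB}, a policy may be random and may use a countable state that determines the queue sizes, with a single empty state. It is \emph{stable} if the resulting Markov chain is positive recurrent. It is \emph{greedy} if an incoming item is matched whenever an adjacent class waits. Under a greedy policy, the waiting classes always form an independent set. Match-the-longest (ML) is the greedy policy that picks a longest adjacent queue.

We use three results of~\cite{CMVB}.
\begin{enumerate}
\item[(F1)] A problem is \emph{stabilizable} (some policy is stable) if and only if, for some $\mu\in\Lann$, every component of the support graph of $\mu$ is non-bipartite. In this case $\Lann$ contains a positive vector.
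\item[(F2)] A point of $\Lann$ is a vertex if and only if the columns of $A$ indexed by its support are independent. The vertex is \emph{bijective} if each component of its support graph has exactly one cycle and this cycle is odd. ML restricted to the support of a bijective vertex is stable and achieves it.
\item[(F3)] The set $\Lagre$ is convex.
\end{enumerate}
We call a vector \emph{approachable} if it belongs to $\Clo$. Given rewards $r\in\R^E$, the \emph{regret} of a stable policy $\Phi$ is $\max_{\mu\in\Lann}r^\intercal\mu-r^\intercal\mu(\Phi)$. Norms are $\ell_1$ norms unless stated otherwise.

\subsection{Policies that are greedy outside a finite set.}

Let $\mu$ be a vertex of $\Lann$. The \emph{$k$-filtering policy} $\Phi_k$ of~\cite{CMVB} applies ML on the support of $\mu$ when all queues are shorter than $k$, and ML on $G$ otherwise.

\begin{prop}\label{prop:kfilter}
If $(G,\lambda)$ is stabilizable and $\mu$ is a vertex of $\Lann$, then $\Phi_k$ is stable, its mean total queue length is $O(k)$, and $\|\mu(\Phi_k)-\mu\|=O(1/k)$ as $k\to\infty$.
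\end{prop}

\begin{proof}
Fix a queue-size vector $q$, and let $\nu\in\Lann$ be supported on the graph used in this state. Let $q^*_i$ be the largest queue size among the neighbors of $i$ in that graph. Since $\sum_i\lambda_iq_i=\sum_i\sum_j\nu_{ij}q_j$, the one-step drift of $\|q\|_2^2$ is $1-2\Gamma(q)/\Lambda$, where
\[
\Gamma(q)=\sum_i\sum_j\nu_{ij}(q_i^*-q_j)+\sum_i\lambda_iq_i\one\{q_i^*>0\}.
\]
All terms are non-negative. Taking $\nu=\mu$ shows that the drift is at most $1$ when $\|q\|_\infty<k$.

In the other non-empty states, take $\nu$ positive, with smallest coordinate $\nu_{\min}$. Let $j$ be a longest queue and $j'$ a neighbor of $j$. The second sum gives $q_{j'}\le\Gamma(q)/\nu_{\min}$. The component of $j$ is non-bipartite, so an even walk of length at most $2|V|$ leads from $j$ to $j'$. By the first sum, the queue size drops by at most $\Gamma(q)/\nu_{\min}$ over any two consecutive steps of this walk. Hence
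\begin{equation}\label{eq:gamma}
\Gamma(q)\ge\nu_{\min}\|q\|_\infty/(|V|+1).
\end{equation}

The empty state is accessible from every state, because each class has a neighbor in the support of $\mu$. Foster's criterion and the associated moment bound give stability and $\Ex[\|Q\|_\infty\one\{\|Q\|_\infty\ge k\}]=O(1)$ in steady state. So the mean queue length is $O(k)$, and edges outside the support are used at rate $O(1/k)$. The claim follows from $A\mu(\Phi_k)=A\mu$ and (F2).
\end{proof}

For ML on $G$, inequality~\eqref{eq:gamma} and Jensen's inequality show that $\|q\|_2$ has a uniformly negative drift outside a finite set. We record the consequence.
\begin{enumerate}
\item[(F4)] In a stabilizable problem, ML empties the system from state $q$ in mean time $O(1+\|q\|)$.
\end{enumerate}

\section{Universality and undecidability.}\label{sec:results}

\subsection{Main results.}

A set $K\subseteq[0,1]^d$, possibly empty, is \emph{effectively closed} if some algorithm enumerates open boxes with rational corners such that $K$ is the part of the cube that they leave uncovered.

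\begin{thm}[Universality]\label{thm:univ}
Let $d\ge1$, and let $K\subseteq[0,1]^d$ be convex and effectively closed. There exist a stabilizable problem $(G,\lambda)$ with $G$ simple and $\lambda$ rational, a face $F$ of $\Lann$ whose vertices are all bijective, and a rational affine bijection $\iota:[0,1]^d\to F$ such that
\[
\Clo\cap F=\iota(K).
\]
\end{thm}

\begin{thm}[Undecidability]\label{thm:undec}
There exist a simple graph $G=(V,E)$ and a set $E^\circ\subset E$ for which the following problem is undecidable. The input is a rational vector $\lambda$ such that $(G,\lambda)$ is stabilizable and $E^\circ$ is the support of a bijective vertex of $\Lann$. The question is whether this vertex is approachable.

Equivalently, with reward $1$ on $E^\circ$ and $0$ elsewhere, it is undecidable whether the infimum of the regret over stable greedy policies is zero.
\end{thm}

The two forms are equivalent because the total matching rate is always $\Lambda/2$. The regret is thus the rate of matches outside $E^\circ$, and the vertex is the only point of $\Lann$ where this rate vanishes.

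\begin{coro}\label{coro:member}
There is a single stabilizable problem, with a simple graph and rational rates, for which membership of rational vectors in $\Clo$ is undecidable.
\end{coro}

\begin{proof}
Let $P_n=(1/n,1/n^2)$. For each $n\ge2$ such that the $n$-th Turing machine halts, remove from $[0,1]^2$ the open half-plane below the line through $P_{n-1}$ and $P_{n+1}$. The remaining set $K$ is convex and effectively closed. By strict convexity of the parabola, $P_n\in K$ if and only if the $n$-th machine does not halt. Apply Theorem~\ref{thm:univ}.
\end{proof}

\subsection{Reduction to programs.}

\begin{dfn}[Program]
A \emph{program} consists of:
\begin{itemize}
\item a finite directed graph without loops, isolated vertices, parallel arcs, or antiparallel arcs, with a start vertex $v_\circ$ that has no incoming arc;
\item an integer $h\ge2$ and a rational probability vector $\rho_0\in\R^h$;
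\item for each arc $\alpha$, a label $\ell(\alpha)\in\{0,1\}^d$ and a rational $h\times h$ matrix $M_\alpha$ whose columns sum to $1$. The entries of $M_\alpha$ may be negative.
\end{itemize}
A walk $\alpha_0\alpha_1\cdots$ from $v_\circ$ is \emph{feasible} if all the vectors $\rho_{n+1}=M_{\alpha_n}\rho_n$ are non-negative. The \emph{output} of an infinite feasible walk is $\sum_{n\ge0}2^{-n-1}\ell(\alpha_n)$. We write $Y\subseteq[0,1]^d$ for the set of outputs, which is compact.
\end{dfn}

\begin{lem}\label{lem:programs}
(i) Every effectively closed set $K\subseteq[0,1]^d$ is the output set of a program.

(ii) There is a computable family of programs with $d=1$, differing only in $\rho_0$, for which $Y$ is either $\{0\}$ or empty and no algorithm decides which.
\end{lem}

\begin{proof}
Consider a nondeterministic machine with finite control and finitely many stacks over $\{0,\dots,b-1\}$, each padded below with the blank symbol $0$. An instruction carries a label, and pushes or pops at most one specified symbol on each stack. It is applicable if the symbols to be popped are on top.

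Encode a stack $w_1w_2\cdots$, read from the top, by $u=\sum_i2w_i(2b-1)^{-i}\in[0,1]$. Pushing $w$ maps $u$ to $(2w+u)/(2b-1)$. Popping $w$ maps $u$ to $(2b-1)u-2w$, which lies in $[0,1]$ if and only if $w_1=w$. With $J$ stacks, represent $(u_1,\dots,u_J)$ by the probability vector $(u_1,1-u_1,\dots,u_J,1-u_J)/J$. After replacing the constant $1$ with the sum of the coordinates, each instruction becomes a matrix whose columns sum to $1$. The instruction is applicable exactly when the image is non-negative.

Store in the control state the last instruction and the number of steps modulo $3$, and add a fresh start state. This gives a program whose feasible walks are the computations of the machine.

For (ii), take a deterministic universal two-stack machine with all labels $0$, and encode its input in $\rho_0$.

For (i), the machine guesses a label at each step and pushes it on one of two buffer stacks. In parallel, it repeats the following routine. It swaps the roles of the buffers and reads the one no longer in use, so that it knows the first $n$ labels $\ell_0,\dots,\ell_{n-1}$ for some $n$. It runs the enumeration of boxes for $n$ steps. It halts if one of the boxes found contains $\sum_{i<n}2^{-i-1}\ell_i+[0,2^{-n}]^d$. Since the boxes are open, a sequence of guesses leads to an infinite computation if and only if the point that it represents is in $K$.
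\end{proof}

\begin{prop}[Simulation]\label{prop:sim}
From a program one can compute a stabilizable problem $(G,\lambda)$ with $G$ simple and $\lambda$ rational, a face $F$ of $\Lann$ whose vertices are all bijective, and a rational affine bijection $\iota:[0,1]^d\to F$, such that
\[
\Clo\cap F=\iota(\conv Y).
\]
Neither $G$ nor the support of $\iota(0)$ depends on $\rho_0$.
\end{prop}

Theorem~\ref{thm:univ} follows from Proposition~\ref{prop:sim} and Lemma~\ref{lem:programs}(i). Theorem~\ref{thm:undec} follows from Proposition~\ref{prop:sim} and Lemma~\ref{lem:programs}(ii), with $E^\circ$ the support of $\iota(0)$. We now prove Proposition~\ref{prop:sim}. The program is fixed, and constants written $C$ or $O(\cdot)$ depend only on it.

\section{Construction of the matching problem.}\label{sec:construction}

\subsection{Registers and modes.}\label{sec:modes}

We first describe the fluid behavior that the graph will enforce. There are three kinds of \emph{registers}:
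\begin{itemize}
\item a \emph{data register} $(v,j)$ for each vertex $v$ of the program and each $j\le h$, the $h$ registers of $v$ forming \emph{block} $v$;
\item a \emph{tally} $(i,\beta)$ for each $1\le i\le d$ and $\beta\in\{0,1\}$;
\item a \emph{quota} $i$ for each $0\le i\le d$.
\end{itemize}
Data registers and tallies are called \emph{work registers}.

The set $\M$ of \emph{modes} is listed in Table~\ref{tab:modes}. In mode $m$, each register $x$ is \emph{live} or \emph{dead} and has a drift $\delta^m_x$. Tallies are live in all modes but $\rest$, and quotas are always live.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|p{7.2cm}|}
\hline
Mode & Live blocks & Drift of the work registers (zero if not listed)\\
\hline\hline
$\load$ & $v_\circ$ & $\rho_0$ on block $v_\circ$.\\
\hline
$(\alpha,j)$, for $\alpha=(v,v')$, $j\le h$ & $v,v'$ & $-1$ on $(v,j)$; half the $j$-th column of $M_\alpha$ on block $v'$; $\frac12$ on each tally $(i,\ell_i(\alpha))$.\\
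\hline
$\pay(i,\beta)$ & none & $-1$ on tally $(i,\beta)$.\\
\hline
$\rest$ & none & \\
\hline
\end{tabular}
\caption{The modes. The modes $(\alpha,j)$ are the \emph{transfer modes} of arc $\alpha$.\label{tab:modes}}
\end{table}

Let $T=3(|\M|+d+3)$, $\theta_0=1-(d+3)/T$, and $\theta_i=1/T$ for $i\ge1$. In mode $m$, quota $0$ has drift $\one\{m=\rest\}-\theta_0$, and quota $i\ge1$ has drift $\one\{m\in\{\pay(i,0),\pay(i,1)\}\}-\theta_i$.

Give weight $\omega_x=1$ to the data registers and to quota $0$, weight $3/d$ to the tallies, and weight $1+3/d$ to the other quotas. The weighted sum of the $\theta_i$ is $1$. Checking the four rows of the table then gives
\begin{equation}\label{eq:budget}
\sum_x\omega_x\delta^m_x=0,\qquad m\in\M.
\end{equation}
The graph will only impose $\delta^m$ as an upper bound on the drift. By~\eqref{eq:budget}, however, no mode can make up for a shortfall.

An infinite feasible walk with output $y$ defines a \emph{round} of duration $T$:
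\begin{enumerate}
\item Spend time $1$ in $\load$.
\item For $n=0,1,\dots$, spend time $2^{-n}\rho_n(j)$ in each mode $(\alpha_n,j)$. This step removes $2^{-n}\rho_n$ from one block and puts $2^{-n-1}\rho_{n+1}$ in the next.
\item Spend time $y_i$ in $\pay(i,1)$ and $1-y_i$ in $\pay(i,0)$, for each $i$. This empties the tallies.
\item Spend time $\theta_0T$ in $\rest$.
\end{enumerate}
The fractions $\pi_m$ of the round spent in the different modes satisfy
\begin{equation}\label{eq:balance}
\sum_m\pi_m\delta^m=0.
\end{equation}

\subsection{Core of the graph.}

The edges of $G$ are either \emph{regular} or \emph{penalty} edges. The face $F$ will consist of the vectors supported on regular edges.

\paragraph*{Branches.}
Each register $x$ is an item class, with one \emph{branch} for each mode in a set $\M_x$. The parameters $c_x$, $\sigma_{x,m}$, and $\nu_{x,m}$ of the branches are given in Table~\ref{tab:branches}, where $c=4\max_{m,x}|\delta^m_x|\ge4$. For a work register, $|\M_x|\ge2$ and $3c/4\le\sigma_{x,m}\le5c/4$.

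\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|l|}
\hline
Register $x$ & $\M_x$ & $c_x$ & $\sigma_{x,m}$ & $\nu_{x,m}$\\
\hline\hline
work register & modes in which $x$ is live & $c$ & $c+\delta^m_x$ & $c/|\M_x|$\\
\hline
quota $0$ & $\rest$ & $\theta_0$ & $1$ & $\theta_0$\\
\hline
quota $i\ge1$ & $\pay(i,1)$ and $\pay(i,0)$ & $\theta_i$ & $1$ & $y_i/T$ and $(1-y_i)/T$\\
\hline
\end{tabular}
\caption{Parameters of the branches. Only the last entry depends on $y\in[0,1]^d$.\label{tab:branches}}
\end{table}

The arrival rate of $x$ is $\lambda_x=\sum_{m\in\M_x}\sigma_{x,m}-c_x>0$. Therefore
\begin{equation}\label{eq:drift}
\lambda_x-\sum_{m'\in\M_x\setminus\{m\}}\sigma_{x,m'}=\delta^m_x\qquad\text{whenever $x$ is live in $m$.}
\end{equation}

Let $D=2c$. Branch $(x,m)$ is a path of regular edges from $x$ through seven new classes. Dropping the indices $(x,m)$, it reads
\begin{equation}\label{eq:branch}
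x\ \overset{\sigma-w}{\text{------}}\ s\ \overset{w}{\text{------}}\ a\ \overset{5D-w}{\text{------}}\ b_1\ \overset{D+w}{\text{------}}\ b_2\ \overset{5D-w}{\text{------}}\ b_3\ \overset{D+w}{\text{------}}\ b_4\ \overset{5D-w}{\text{------}}\ z.
\end{equation}
We call $s$ the \emph{server}, $a$ the \emph{valve}, and $z$ the \emph{battery}. The arrival rates are $\lambda_s=\sigma$, $\lambda_a=5D$, and $6D$ for each of $b_1,\dots,b_4$. The edge labels in~\eqref{eq:branch} give the general solution of the conservation equations at the six inner classes. We call $w$ the \emph{flow} of the branch.

We declare both branches of each quota $i\ge1$, and one branch of each other register, to be \emph{attached}. The battery of an attached branch has rate $5D+1$. The battery of any other branch has rate $5D-\nu_{x,m}$. No arrival rate depends on $y$.

The registers and the classes of their branches form the \emph{core} $H$.

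\paragraph*{Penalty edges in the core.}
Each valve of mode $m$ is joined by a penalty edge to:
\begin{enumerate}
\item[(P1)] every valve of another mode;
\item[(P2)] every register that is dead in $m$;
\item[(P3)] every server, other than its own, of a register that is live in $m$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(P4)] the two servers of quota $1$ are joined by a penalty edge.
\end{enumerate}

\paragraph*{Intended states.}
In mode $m$, branch $(x,m')$ is \emph{dormant} if $x$ is dead, \emph{open} if $m'=m$, and \emph{closed} otherwise. Let $S_m$ consist of:
\begin{itemize}
\item the live registers and all batteries;
\item the valve of each open branch;
\item the classes $b_1,b_3$ of each closed branch;
\item the classes $s,b_1,b_3$ of each dormant branch.
\end{itemize}
This set is independent. The classes $b_2,b_3$ of an open branch have no neighbor in $S_m$, and we call them a \emph{free pair}. The remaining classes of $H$ form a set $N_m$. Each of them has a regular neighbor in $S_m$.

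\subsection{Hub of the graph.}

The remaining classes allow a policy to move from one mode to another. Write $\lambda(H)$ and $\lambda_{\min}$ for the total and the smallest arrival rate in $H$, and let $\kappa=4\lambda(H)(1+\lambda(H))/\lambda_{\min}$.

For each mode $m$, add two \emph{helpers} $g_m$ and $g'_m$, of rates $\kappa$ and $\kappa+1$, joined by a regular edge. Join $g_m$ to every class of $N_m$ by a penalty edge.

Let $\Lambda'$ be the total rate of the core and the helpers, let $n'$ be the number of these classes, and let $U=2\Lambda'n'$. Add four classes $p,z_0,f,f'$ with rates
\[
\lambda_p=2U+1,\qquad\lambda_{z_0}=U+1,\qquad\lambda_f=\lambda_{f'}=(U+1)^2.
\]
Add regular edges forming the triangle $\{p,f,f'\}$, and regular edges from $p$ to $z_0$, to each $g'_m$, and to the battery of each attached branch. Join $p$ to all other classes by penalty edges. This completes the definition of $(G,\lambda)$. The graph does not depend on $\rho_0$.

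\subsection{The distinguished face.}

Let $F$ be the face of $\Lann$ on which all penalty edges have rate zero.

\begin{lem}\label{lem:face}
For each $y\in[0,1]^d$, exactly one point $\iota(y)\in F$ has the branch flows $\nu_{x,m}$ of Table~\ref{tab:branches}. The map $\iota$ is a rational affine bijection onto $F$. All vertices of $F$ are bijective, and $(G,\lambda)$ is stabilizable.
\end{lem}

\begin{proof}
Consider a solution of $A\mu=\lambda$ supported on regular edges. The equation at register $x$ says that its branch flows sum to $c_x$. The equation at an unattached battery says that $w=\nu_{x,m}$. So all flows are determined, except for the split of $1/T$ between the two branches of each quota $i\ge1$. Both parts are non-negative exactly when $y_i\in[0,1]$.

The edge from $p$ to an attached battery has rate $1+w$. The edges $\{g_m,g'_m\}$, $\{p,g'_m\}$, and $\{p,z_0\}$ have rates $\kappa$, $1$, and $U+1$. The total rate $U'$ from $p$ to batteries and helpers does not depend on $y$, and $U'\le\Lambda'<U$. So $\{p,f\}$ and $\{p,f'\}$ both have rate $(U-U')/2>0$, and $\{f,f'\}$ has a positive rate.

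At a corner of the cube, the only regular edges with rate zero are one server--valve edge for each quota $i\ge1$. The other regular edges form a connected spanning subgraph whose only cycle is the triangle. We conclude by (F1) and (F2).
\end{proof}

\section{Matching rates of greedy policies.}\label{sec:rates}

\subsection{Achievability result.}

\begin{prop}\label{prop:achieve}
We have $\iota(\conv Y)\subseteq\Clo$.
\end{prop}

By (F3), it suffices to approach $\iota(y)$ for $y\in Y$. Fix an infinite feasible walk with output $y$, and let $\pi$ be the mode frequencies of its round.

We first split $\iota(y)$ among the modes. For a work register $x$, let $\pi^\dagger_x\ge\theta_0\ge2/3$ be the fraction of the round during which $x$ is dead, and define
\[
w^\dagger_{x,m}=\frac{\nu_{x,m}-\pi_m\sigma_{x,m}}{\pi^\dagger_x},\qquad m\in\M_x.
\]
Since $\pi_m\le2/T$ and $T\ge3|\M|$, we have $0\le w^\dagger_{x,m}\le3c/4\le\sigma_{x,m}$. By~\eqref{eq:balance}, $\sum_mw^\dagger_{x,m}=c$.

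Let $\mu^m\ge0$ be the following vector, supported on regular edges. On a branch it is given by~\eqref{eq:branch}, with $w=\sigma$ if the branch is open in mode $m$, $w=0$ if it is closed, and $w=w^\dagger$ if it is dormant. On the other edges it equals $\iota(y)$. The average flow of each branch over the round is $\nu$, so
\begin{equation}\label{eq:average}
\sum_m\pi_m\mu^m=\iota(y).
\end{equation}
The imbalance $\Delta^m=\lambda-A\mu^m$ equals $\delta^m$ on the registers, by~\eqref{eq:drift} for live ones and by $\sum w^\dagger=c$ for dead ones. It equals $w-\nu$ on each battery and vanishes elsewhere.

\begin{dfn}[Plan]
A \emph{plan} is a finite sequence of \emph{pieces} $(m_n,\tau_n,\chi_n)$, with $m_n\in\M$, $\tau_n>0$, and $\chi_n\in\R^H$. Both $\chi_n$ and $\chi'_n=\chi_n+\tau_n\Delta^{m_n}$ must be positive on $S_{m_n}$ and zero elsewhere. The \emph{cost} of the plan is the sum of the norms of its jumps: from $0$ to the first $\chi_n$, from each $\chi'_n$ to $\chi_{n+1}$, and from the last $\chi'_n$ to $0$.
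\end{dfn}

\begin{lem}\label{lem:plan}
For every plan of cost $J$ and duration $\tau=\sum_n\tau_n$, the vector $\sum_n\tau_n\mu^{m_n}/\tau$ is within distance $CJ/\tau$ of $\Clo$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:plan}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:achieve}]
Fix a large integer $R$. Keep only the steps $n<R$ of the round, and split each of them into $2^R$ identical passes through the modes $(\alpha_n,1),\dots,(\alpha_n,h)$. Omit pieces of duration zero.

During step $n$, the data registers stay within $O(2^{-R})$ of the segment joining their values before and after the step. This segment is non-negative because the walk is feasible. After step $R-1$, erase the remaining data, of mass $2^{-R}$, by a jump. The tallies never fall below $-2^{-R}$. So adding an offset $C2^{-R}$ to the live work registers keeps them positive. The set of live registers changes $O(R)$ times, and these offsets cost $O(R2^{-R})$.

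Start the quotas and the batteries at a constant level large enough to keep them positive. By~\eqref{eq:average}, they return to within $O(2^{-R})$ of this level at the end of the round. In each piece, give the other classes of $S_m$ a positive level so small that all their jumps cost at most $2^{-R}$ per round.

Repeat this truncated round $R$ times. The resulting plan has cost $O(1+R^22^{-R})$ and duration at least $R$, and its mode frequencies tend to $\pi$ as $R\to\infty$. Lemma~\ref{lem:plan} and~\eqref{eq:average} give $\iota(y)\in\Clo$.
\end{proof}

\subsection{Impossibility result.}

\begin{prop}\label{prop:converse}
If $\iota(y)\in\Clo$, then $y\in\conv Y$.
\end{prop}

Consider any stable greedy policy. We say that the system is \emph{in mode $m$} if a valve of mode $m$ waits, and \emph{idle} if no valve waits. By (P1), the mode is unique, and the system passes through an idle state between two different modes. From now on, $\pi_m$ and $\pi_\idle$ denote stationary probabilities, and $\pi_\alpha=\sum_j\pi_{(\alpha,j)}$. Let $\varepsilon$ be the total matching rate of the penalty edges.

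Let $X_t$ be the vector of the queue sizes of the registers after $t$ arrivals, and $I_t$ the class of the next arrival. If the system is in mode $m$ and $x$ is live in $m$, let
\[
\xi_{t,x}=\one\{I_t=x\}-\sum_{m'\in\M_x\setminus\{m\}}\one\{I_t=s_{x,m'}\}.
\]
In all other cases let $\xi_{t,x}=0$. By~\eqref{eq:drift}, $\xi_t$ has conditional mean $\delta^m/\Lambda$ in mode $m$. Define the \emph{error} $\eta_t=X_{t+1}-X_t-\xi_t$.

Greediness bounds the error from above. In mode $m$, dead registers are empty and stay empty at the next step, by (P2). A server $s_{x,m'}$ with $x$ live and $m'\ne m$ must be matched on arrival, by (P3). Its own valve does not wait, so it is matched either with $x$ or along a penalty edge. Hence
\begin{equation}\label{eq:eta}
\eta_{t,x}\le\one\{\text{idle at }t\}+\one\{\text{penalty match at }t\}.
\end{equation}

\begin{lem}\label{lem:error}
Along any sequence of stable greedy policies with $\varepsilon\to0$, we have $\pi_\idle\to0$ and $\Ex\|\eta_t\|\to0$ in steady state.
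\end{lem}

\begin{lem}\label{lem:outputs}
Consider a sequence of stable greedy policies with $\varepsilon\to0$ whose mode frequencies converge to a vector $\pi$ with $\pi_\load>0$. Then
\[
\frac1{2\pi_\load}\sum_\alpha\pi_\alpha\,\ell(\alpha)\in\conv Y.
\]
\end{lem}

\begin{proof}[Proofs]
See Appendices~\ref{app:error} and~\ref{app:outputs}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Take stable greedy policies whose rates tend to $\iota(y)$, so that $\varepsilon\to0$. Pass to a subsequence along which the mode frequencies converge to some $\pi$. The increments of $X$ have mean zero in steady state, so Lemma~\ref{lem:error} shows that $\pi$ satisfies~\eqref{eq:balance}. Reading this equation on the quotas, on the tallies, and on the sum of the data registers gives
\[
\pi_{\pay(i,0)}+\pi_{\pay(i,1)}=\frac1T,\qquad
\pi_{\pay(i,\beta)}=\frac12\sum_{\alpha:\,\ell_i(\alpha)=\beta}\pi_\alpha,\qquad
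\pi_\load=\frac12\sum_\alpha\pi_\alpha=\frac1T.
\]

Consider the branch of quota $i$ for the mode $m=\pay(i,\beta)$. Its server has rate $1$. An item of this server that arrives in another mode is matched at once, and not with its own valve. So the server--valve edge has rate at most $\pi_m+\pi_\idle$ under each policy. In the limit, $y_i/T\le\pi_{\pay(i,1)}$ and $(1-y_i)/T\le\pi_{\pay(i,0)}$. Both are equalities, since the right-hand sides sum to $1/T$. Thus $y$ is the vector in Lemma~\ref{lem:outputs}.
\end{proof}

Lemma~\ref{lem:face} and Propositions~\ref{prop:achieve} and~\ref{prop:converse} prove Proposition~\ref{prop:sim}.

\section{Scope of our results.}\label{sec:extensions}

\paragraph*{Size-based policies.}
The policies of Appendix~\ref{app:plan} use memory, but the theorems also hold for random policies that see only the queue sizes. The argument is classical~\cite{DS66}. Given a stable greedy policy, draw each decision from its stationary conditional law given the queue sizes and the incoming class. The new policy is greedy and irreducible on the same set of queue-size vectors, and it has the same stationary law and matching rates.

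\paragraph*{Limitations.}
Our graphs are large, and identity~\eqref{eq:budget} requires exactly tuned arrival rates. The theorems therefore leave room for criteria that apply to special graphs or to generic rates. They also do not say whether the best greedy reward can be computed up to a given additive error. Finally, we do not know whether $\Clo$ is always effectively closed when $\lambda$ is rational, which would be a converse to Theorem~\ref{thm:univ}.

\begin{thebibliography}{99}
\bibitem{BH17} M.~Blondin and C.~Haase. Logics for continuous reachability in Petri nets and vector addition systems with states. In \emph{Proc.\ LICS}, 2017.
\bibitem{CMVB} C.~Comte, F.~Mathieu, S.~M. Varma, and A.~Bu\v{s}i\'c. Online stochastic matching: A polytope perspective. arXiv:2112.14457.
\bibitem{DS66} C.~Derman and R.~E. Strauch. A note on memoryless rules for controlling sequential control processes. \emph{Ann.\ Math.\ Statist.}, 37, 1966.
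\bibitem{G02} D.~Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. \emph{Math.\ Oper.\ Res.}, 27, 2002.
\bibitem{GK09} D.~Gamarnik and D.~Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. \emph{Ann.\ Appl.\ Probab.}, 19, 2009.
\bibitem{KAG} S.~Kerimov, I.~Ashlagi, and I.~Gurvich. On the optimality of greedy policies in dynamic matching. \emph{Oper.\ Res.}, 73, 2025.
\bibitem{MM16} J.~Mairesse and P.~Moyal. Stability of the stochastic matching model. \emph{J.\ Appl.\ Probab.}, 53, 2016.
\bibitem{M26} F.~Mathieu. Online stochastic matchings: Stability on hypergraphs. arXiv:2607.18935, 2026.
\bibitem{MBM21} P.~Moyal, A.~Bu\v{s}i\'c, and J.~Mairesse. A product form for the general stochastic matching model. \emph{J.\ Appl.\ Probab.}, 58, 2021.
\bibitem{MP17} P.~Moyal and O.~Perry. On the instability of matching queues. \emph{Ann.\ Appl.\ Probab.}, 27, 2017.
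\bibitem{NB26} D.~D. Nguyen and A.~Bu\v{s}i\'c. Stability in stochastic hypergraph matching I: Necessary and sufficient criteria. arXiv:2607.23778, 2026.
\bibitem{RM21} Y.~Rahme and P.~Moyal. A stochastic matching model on hypergraphs. \emph{Adv.\ Appl.\ Probab.}, 53, 2021.
\bibitem{SS95} H.~T. Siegelmann and E.~D. Sontag. On the computational power of neural nets. \emph{J.\ Comput.\ System Sci.}, 50, 1995.
\bibitem{YV26} C.~Yan and S.~M. Varma. Impatience makes matching NP-hard. arXiv:2611.20234, 2026.
\end{thebibliography}

\appendix

\section{Supplementary material of the achievability result.}\label{app:plan}

We prove Lemma~\ref{lem:plan}. Fix a plan with $n_0$ pieces, and let $\gamma>0$ be small compared with all positive coordinates of the vectors $\chi_n$ and $\chi'_n$. We build a greedy policy that follows the plan with time and queue sizes multiplied by $N$. It alternates \emph{runs}, which realize the pieces, and \emph{transitions}, which realize the jumps.

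We let $N\to\infty$ first and $\gamma\to0$ afterwards. Estimates hold with probability tending to $1$ as $N\to\infty$. Let $L=\lfloor\sqrt{\log N}\rfloor$. To \emph{mark} a class at rate $u$ means to select an independent thinning of its arrivals with this rate. An incoming $g_m$ always prefers $g'_m$. Choices left unspecified are made in any fixed greedy way.

\subsection{Runs.}

Consider a piece $(m,\tau,\chi)$. Assume that:
\begin{itemize}
\item the core is within $C\gamma N$ of $N\chi$, the classes of $N_m$ are empty, and the free pairs hold $o(N)$ items;
\item each $g'_{m'}$ holds $\gamma N+o(N)$ items, $z_0$ holds at least $\gamma N/2-o(N)$ items, and $f,f'$ hold $o(N)$ items.
\end{itemize}
Call the classes of $S_m$, the helpers $g'_{m'}$, and $z_0$ \emph{stocked}. As long as they all wait, the only other classes that can wait are the free pairs and $f,f'$. For a time $N\tau$, we route the arrivals of the remaining classes at random to their stocked neighbors, at the rates $\mu^m$. Two cases need a special rule.

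\paragraph*{Open branches.}
Mark $b_1$ and $b_4$ at a rate $u\le6D$. A marked $b_1$ takes $b_2$ if $b_2$ waits, and a marked $b_4$ takes $b_3$ if $b_3$ waits. The other arrivals of $b_1$ and $b_4$ take $a$ and $z$, respectively. Then $Q_{b_2}-Q_{b_3}$ is a birth--death process in which each sign has stationary probability $6D/(u+12D)$. So $\{b_1,b_2\}$ and $\{b_3,b_4\}$ are both used at rate $6Du/(u+12D)$. This rate ranges over $[0,2D]$, and we choose $u$ to make it $D+\sigma$.

\paragraph*{The class $p$.}
Send $p$ to the attached batteries and to the helpers at the rates $\mu^m$, whose total is $U'<U$. Mark its other arrivals at a rate $u\le U+1$. A marked item takes $f$ or $f'$ if one of them waits. All remaining items take $z_0$. The birth--death process $Q_f+Q_{f'}$ is zero with stationary probability $u/(u+2\lambda_f)$. Hence
\begin{equation}\label{eq:tail}
\text{for $u=U+1$, marked items find $f$ and $f'$ empty at a rate less than $1/2$.}
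\end{equation}
By continuity, some $u>0$ sends $p$ to $\{f,f'\}$ at the required rate $U-U'$.

\medskip
These birth--death processes have a constant drift toward zero and start at $o(N)$. By the ergodic theorem, the numbers of matches up to time $Nt$ are $Nt\mu^m+o(N)$, uniformly in $t\le\tau$. The queues thus change by $Nt\Delta^m+o(N)$. In particular, no stocked class empties, and the run ends within $C\gamma N+o(N)$ of $N\chi'$.

\subsection{Transitions.}

During a transition, split the arrivals of $p$ into independent streams. Each class of the core and each helper has a \emph{removal stream} of rate $2\Lambda'$, which the policy may use to remove its items. The last stream, of rate $U+1$, takes $f$ or $f'$ whenever possible. All unused items take $z_0$. By~\eqref{eq:tail}, the increments of $Q_{z_0}$ dominate those of a process with drift more than $(U+1)-U-1/2>0$.

Suppose that the core is within $\Theta N$ of the target $N\chi$, whose support is $S_m$. Keep each $g'_{m'}$ with $m'\ne m$ at level $\gamma N+o(N)$ by removing its items at rate $1$. Proceed in four steps.

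\paragraph*{(a) Clear.}
Remove the items of $(H\setminus S_m)\cup\{g_m,g'_m\}$ until none is left. Their number increases at rate at most $\Lambda'$ and, while positive, decreases at rate at least $2\Lambda'$. This takes time at most $C(\Theta+\gamma)N$.

\paragraph*{(b) Seed.}
Check whether the next arrivals spell a fixed word that contains $L$ items of each class of $S_m$ and nothing else. These items all wait, because $S_m$ is independent and its neighbors are empty. At the first mismatch, go back to (a). An attempt succeeds with probability at least $e^{-CL}$, and a failed attempt takes mean time $O(L)$, including the new clearing. So all attempts together take time $o(N)$.

\paragraph*{(c) Adjust.}
Now the classes of $N_m$ cannot wait. Let them take $g_m$ whenever $g_m$ waits, and keep using the full removal stream of $g'_m$. Then $Z=Q_{g_m}-Q_{g'_m}$ is a birth--death process started at $0$, whose stationary law satisfies
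\[
\frac{\PP(Z>0)}{\PP(Z=0)}=\frac{\kappa}{1+\lambda(N_m)},\qquad
\frac{\PP(Z<0)}{\PP(Z=0)}=\frac{\kappa+1}{2\Lambda'-1}\le1.
\]
So items of $N_m$ find $g_m$ empty at rate at most $2\lambda(H)(1+\lambda(H))/\kappa=\lambda_{\min}/2$.

Use the removal stream of a class $i\in S_m$ only while $Q_i>N\chi_i$. Above this level, $Q_i$ has drift at most $-\Lambda'$. Below it, its increments dominate those of a process with asymptotic drift at least $\lambda_{\min}/2$. The law of this process does not depend on $N$, and its infimum is almost surely finite. Since $Q_i$ starts at level at least $L\to\infty$, it does not reach zero. After a fixed time $C(\Theta+\gamma)N$, we have $Q_i=N\chi_i+o(N)$ for all $i\in S_m$. The free pairs start empty and their two classes have equal rates, so they hold $o(N)$ items.

\paragraph*{(d) Restore the helper.}
Stop removing $g'_m$ for a time $\gamma N$. Since $\lambda_{g'_m}-\lambda_{g_m}=1$, its queue reaches $\gamma N+o(N)$. The classes of $S_m$ move by at most $C\gamma N$, so they keep waiting and $N_m$ stays empty.

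\medskip
The transition takes time at most $C(\Theta+\gamma)N$, and it ends in a state from which the run can start. The final distance $C\gamma N$ to the target does not depend on $\Theta$. So we may always take $\Theta$ to be the norm of the jump plus $C\gamma$.

\subsection{The policy.}

From the empty state, check whether the next $L$ arrivals all belong to $z_0$. At the first mismatch, apply ML until the system is empty and try again. By (F4), these attempts take mean time $O(Le^{CL})=o(N)$ in total.

After a success, split $p$ as in a transition and apply step (d) to all helpers at once. The queue of $z_0$ starts at $L$ and has drift more than $1/2$, so it stays positive and exceeds $\gamma N/2$. Then perform the transitions and runs of the plan. Up to $o(N)$, the queue of $z_0$ never decreases afterwards. At the end of the plan, apply ML until the system is empty, and start over.

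We abort the plan and switch to ML if a class that should be waiting becomes empty, or if a time bound above is exceeded. This has probability $o(1)$. It happens within a time $O(N)$, with a constant depending on the plan, so by (F4) it contributes $o(N)$ to all expectations.

This policy is greedy and has a countable state space. It resets its memory whenever the system is empty, which takes finite mean time, so it is stable. In one execution of the plan, the runs take mean time $N\tau+o(N)$ and produce $N\sum_n\tau_n\mu^{m_n}+o(N)$ matches on average. The transitions take time at most $C(J+n_0\gamma)N$, and at most $C(J+n_0\gamma)N$ items are left for ML to clear. By (F4) and the renewal-reward theorem, the matching-rate vector is within $C(J+n_0\gamma)/\tau+o(1)$ of $\sum_n\tau_n\mu^{m_n}/\tau$. Letting $N\to\infty$ and then $\gamma\to0$ proves Lemma~\ref{lem:plan}.\qed

\section{Supplementary material of the impossibility result.}

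\subsection{Proof of Lemma~\ref{lem:error}.}\label{app:error}

Fix an integer $B\ge1$. Call a state \emph{shallow} in either of the following cases:
\begin{itemize}
\item it is in a mode $m$, and $X_x<B$ for some register with $\delta^m_x<0$;
\item it is idle, and quota $1$ holds fewer than $B$ items.
\end{itemize}
In the first case, $x$ has a branch $m'\ne m$ by~\eqref{eq:drift}. Then $B$ consecutive arrivals of $s_{x,m'}$ force a penalty match. In the second case, consider $B$ arrivals of one server of quota $1$ followed by one arrival of the other. If the first $B$ cause no penalty match, the last of them waits and the quota is empty. The next arrival then makes a penalty match, by (P4). These arrival sequences have probabilities that do not depend on the policy. By stationarity, $\PP(\text{shallow})\le C_B\,\varepsilon$, where $C_B$ also depends on $B$.

Let $\varphi(0)=0$ and $\varphi'(u)=\min(u/B,1)$. The increments of $\varphi(X_{t,x})$ are bounded and sum to zero between visits to the empty state, so they have stationary mean zero. By Taylor's formula,
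\begin{equation}\label{eq:taylor}
\Ex\sum_x\omega_x\varphi'(X_{t,x})(X_{t+1,x}-X_{t,x})\ge-C/B.
\end{equation}
We bound the left-hand side from above. Penalty matches and shallow states contribute at most $C_B\,\varepsilon$. There remain two kinds of states.
\begin{itemize}
\item In a non-shallow state of mode $m$, we have $\varphi'(X_x)\delta^m_x\le\delta^m_x$ for every $x$. By~\eqref{eq:eta} and~\eqref{eq:budget}, the contribution is at most $0$.
\item In an idle state, if $x$ waits, each arrival of a server of $x$ takes $x$ or makes a penalty match. So, penalty matches aside, $X_x$ has drift at most $-c_x/\Lambda$. If $x$ does not wait, then $\varphi'(X_x)=0$. In a non-shallow idle state, quota $1$ has $\varphi'=1$, so the contribution is at most $-\theta_1/\Lambda$.
\end{itemize}
With~\eqref{eq:taylor}, this gives $\pi_\idle\le C/B+C_B\,\varepsilon$. As $B$ is arbitrary, $\pi_\idle\to0$.

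By stationarity and~\eqref{eq:budget}, $\sum_x\omega_x\Ex\eta_{t,x}=0$. Hence
\[
\sum_x\omega_x\Ex|\eta_{t,x}|=2\sum_x\omega_x\Ex\max(\eta_{t,x},0)\le C(\pi_\idle+\varepsilon)
\]
by~\eqref{eq:eta}. All weights are positive, so $\Ex\|\eta_t\|\to0$.\qed

\subsection{Proof of Lemma~\ref{lem:outputs}.}\label{app:outputs}

Fix a stable greedy policy, and consider one cycle from the empty state to the first return to it, after $\zeta$ arrivals. We cut the cycle into stages, each of which executes at most one step of the program, up to errors. Only data registers matter here. For uniformity, we regard the modes $\pay(i,\beta)$ and $\rest$ as having one live block, a dummy one with no register and no arc.

\paragraph*{Stages.}
Let $t_0$ be the first non-idle instant of the cycle, and let $v_0$ be a block that is live then. If there is no such instant, there is no stage. Given $t_n$ and $v_n$, let $t_{n+1}$ be the next non-idle instant at which $v_n$ is dead, or $\zeta$ if the cycle ends first. \emph{Stage $n$} is the interval $[t_n,t_{n+1})$.

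The last mode seen in stage $n$ has at most one live block $v'$ other than $v_n$. If $v'$ exists and is live at $t_{n+1}<\zeta$, set $v_{n+1}=v'$. Otherwise, if $t_{n+1}<\zeta$, let $v_{n+1}$ be any block that is live at $t_{n+1}$. Stage $n$ is \emph{linked} if we are in the first case and $\alpha_n=(v_n,v')$ is an arc.

\paragraph*{Error terms.}
Let $B_n$ be the sum of $\|\eta_t\|+\one\{\text{idle at }t\}$ over stage $n$, and $B_{-1}$ the same sum over $[0,t_0)$. A block that is dead in the last mode of stage $n$ can be filled only during the idle steps that follow, so it holds at most $B_n$ items at $t_{n+1}$. By the choice of $v_{n+1}$, it follows that for every stage $n$,
\begin{equation}\label{eq:junk}
\text{each block other than $v_n$ holds at most $B_{n-1}$ items at $t_n$.}
\end{equation}

The instants $t_n$ are stopping times. The values of $\xi_t$ at the successive visits to mode $m$ from $t_n$ on are independent, bounded, and identically distributed. (If there are finitely many visits, extend the sequence by independent copies.) Let $Z_n\ge0$ be the least number such that, for all $m$ and $k$, the sum of the first $k$ values is within $Z_n+k^{2/3}$ of $k\delta^m/\Lambda$. Hoeffding's inequality and a union bound show that $Z_n$ has conditional mean at most $C$ given the past at $t_n$.

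Put $V_n=1+B_{n-1}+B_n+Z_n$ and $W_n=V_{n-1}+V_n$, with $V_{-1}=0$. The initial state is idle and every stage but the last contains an idle step, so there are no more stages than idle steps. Consequently
\begin{equation}\label{eq:W}
\Ex\sum_nW_n\le C\,(\pi_\idle+\Ex\|\eta_t\|)\,\Ex\zeta.
\end{equation}

\paragraph*{One stage.}
Let $v'$ be a neighbor of $v_n$ in the program, and let $\tau'$ be the time that stage $n$ spends in the transfer modes of the arc between them. The total content of $v'$ starts at most at $B_{n-1}$, by~\eqref{eq:junk}. Up to an error $O(V_n+\tau'^{2/3})$, it changes by $-\tau'$ if $v'$ is a predecessor of $v_n$, and by $\tau'/2$ if $v'$ is a successor.
\begin{itemize}
\item For a predecessor, the final content is non-negative. So both $\tau'$ and the final content are $O(V_n)$.
\item For a successor, the final content is at most $B_n$, unless the stage is linked and $v'=v_{n+1}$. Apart from this case, $\tau'=O(V_n)$.
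\end{itemize}
Thus the time spent in transfer modes, other than those of $\alpha_n$ in a linked stage, is $O(V_n)$. Moreover, after an unlinked stage, block $v_{n+1}$ starts with $O(V_n)$ items.

Let $\tau^\load_n$ be the time spent in $\load$ during stage $n$, which is zero unless $v_n=v_\circ$. Let $x_n\in\R^h$ be the content of block $v_n$ at $t_n$ plus $\tau^\load_n\rho_0$, and let $u_n=\|x_n\|$. Block $v_n$ is empty at $t_{n+1}$.

If the stage is unlinked, this gives $u_n=O(V_n+u_n^{2/3})$, hence
\begin{equation}\label{eq:last}
u_n=O(W_n).
\end{equation}
If it is linked, let $\vec\tau_n\in\R^h$ list the times spent in the modes $(\alpha_n,j)$. The balance of block $v_n$ reads $x_n-\vec\tau_n=O(V_n+u_n^{2/3}+\|\vec\tau_n\|^{2/3})$, so $\|\vec\tau_n\|=O(u_n+V_n)$. Combining this with the balance of block $v_{n+1}\neq v_\circ$, we obtain
\begin{equation}\label{eq:step}
\vec\tau_n=x_n+O(W_n+u_n^{2/3}),\qquad x_{n+1}=\tfrac12M_{\alpha_n}x_n+O(W_n+u_n^{2/3}).
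\end{equation}

\paragraph*{Chains.}
Cut the sequence of stages after each unlinked stage, and call the resulting parts \emph{chains}. Consider one chain and renumber its stages from $0$. Only its first stage can contain $\load$. Let $\tau=\tau^\load_0$, let $W\ge1$ be the sum of the $W_n$ over the chain, and let
\[
\Omega=\frac12\sum_\alpha(\text{time spent by the chain in the modes of }\alpha)\;\ell(\alpha).
\]
The chain opens the cycle or follows an unlinked stage, so
\begin{equation}\label{eq:first}
x_0=\tau\rho_0+O(W).
\end{equation}

\emph{Claim.} If $Y$ is empty, then $\tau\le CW$. Otherwise, for each $\gamma>0$ there is a constant $C_\gamma$ such that every chain satisfies $\|\Omega-\tau y\|\le\gamma\tau+C_\gamma W$ for some $y\in Y$.

\medskip
The columns of $M_{\alpha_n}$ sum to $1$, so~\eqref{eq:step} gives $u_{n+1}\le\frac34u_n+CW_n$. Hence, for every $R\ge0$,
\begin{equation}\label{eq:remainder}
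\text{the stages $n\ge R$ spend time at most $C\bigl((3/4)^R\tau+W\bigr)$ in transfer modes.}
\end{equation}
Fix $R$. By K\H{o}nig's lemma, there is $R'\ge R$ such that the first $R$ arcs of any feasible walk of length $R'$ extend to an infinite feasible walk. If $Y$ is empty, this means that no feasible walk has length $R'$.

Suppose that $\tau\ge BW$, where $B$ is a large constant depending on $R'$. Then $v_0=v_\circ$ and $\tau\ge B$. By induction from~\eqref{eq:first} and~\eqref{eq:step}, each stage $n\le R'$ of the chain satisfies
\begin{equation}\label{eq:track}
\bigl\|x_n/\tau-2^{-n}M_{\alpha_{n-1}}\cdots M_{\alpha_0}\rho_0\bigr\|\le C_{R'}B^{-1/3}.
\end{equation}
For $B$ large, this gives $u_n\ge2^{-n-1}BW$, which is incompatible with~\eqref{eq:last}. So none of these stages is the last one, and the chain reaches stage $R'$.

There are finitely many walks of length at most $R'$, so the negative coordinates of the vectors $M_{\alpha_{n-1}}\cdots M_{\alpha_0}\rho_0$ are bounded away from zero. Since $x_n\ge0$, inequality~\eqref{eq:track} with $B$ large shows that $\alpha_0\cdots\alpha_{R'-1}$ is feasible. If $Y$ is empty, this is a contradiction, which proves the first part of the claim.

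Otherwise, let $y$ be the output of an infinite feasible walk that starts with $\alpha_0\cdots\alpha_{R-1}$. By~\eqref{eq:step}, \eqref{eq:remainder}, and~\eqref{eq:track},
\[
\|\Omega-\tau y\|\le C(3/4)^R\tau+C_{R'}B^{-1/3}\tau+CW.
\]
Choosing $R$ and then $B$ large proves the claim when $\tau\ge BW$. When $\tau<BW$, both $\tau$ and $\|\Omega\|$ are $O(BW)$ by~\eqref{eq:remainder}, and any $y\in Y$ will do.

\paragraph*{Conclusion.}
Sum the claim over the chains of a cycle, take expectations, and divide by the mean duration $\Ex\zeta/\Lambda$ of the cycle. By the renewal-reward theorem, the sums of $\tau$ and of $\Omega$ become $\pi_\load$ and $\frac12\sum_\alpha\pi_\alpha\ell(\alpha)$. By~\eqref{eq:W} and Lemma~\ref{lem:error}, the contribution of $W$ tends to zero along our sequence of policies.

If $Y$ were empty, we would get $\pi_\load=0$ in the limit, contrary to the assumption. So $Y$ is non-empty, and for every $\psi\in\R^d$ with $\|\psi\|_\infty\le1$ and every $\gamma>0$, the limit satisfies
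\[
\frac12\sum_\alpha\pi_\alpha\,\psi^\intercal\ell(\alpha)\le\Bigl(\max_{y\in Y}\psi^\intercal y+\gamma\Bigr)\pi_\load.
\]
The set $\conv Y$ is compact, so the lemma follows from the separation theorem.\qed

\end{document}
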